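# A DIRECT PROOF OF ROCKAFELLAR'S THEOREM ON SEMIGROUPS OF REGULAR CONVEX BIFUNCTIONS

Claude

*Autonomous unpublished manuscript*

**Abstract.**

Rockafellar proved that the semigroup generated by a regular convex bifunction from $\mathsf R^n$ to $\mathsf R^n$ consists of regular convex bifunctions, and that its polar is the semigroup generated by the dual Lagrangian. His proof rests on the general duality theory of problems of Bolza. A short proof of the full theorem is given which does not use that theory. The derivative of an optimal dual arc is obtained directly from the Hahn–Banach and Radon–Nikodym theorems, and regularity is read off from the flows of two Lipschitz vector fields.

## 1. Introduction.

A *bifunction* $F$ from $\mathsf R^n$ to $\mathsf R^n$ is specified by its *graph function*, an extended-real-valued function $L(x,v)=(Fx)(v)$ on $\mathsf R^n\times\mathsf R^n$. Throughout this note $L$ is *closed proper convex*. This means that it is convex, lower semicontinuous and nowhere $-\infty$, and that the set $\operatorname{dom}L=\{L<+\infty\}$ is nonempty. For $\tau>0$, an *arc* is an absolutely continuous function $x:[0,\tau]\to\mathsf R^n$. Minimization over arcs defines the bifunctions

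$$(E_F^{(\tau)}a)(b)=\inf\Big\{\int_0^\tau L(x,\dot x)\,dt\ \Big|\ x(0)=a,\ x(\tau)=b\Big\},\tag{1.1}$$

which form the *semigroup generated by* $F$ [8]. Since $L$ is a Borel function with an affine minorant, $\int_0^\tau L(u,v)\,dt$ has a value in $(-\infty,+\infty]$ for all summable $u$ and $v$. This value agrees with the upper integral used in [8].

Two dual operations enter the theory. The *polar* of a bifunction $E$ is given by

$$(E^\#c)(d)=\sup_{a,b}\{b\cdot d-a\cdot c-(Ea)(b)\},\tag{1.2}$$

and the *dual Lagrangian* of $L$ by

$$M(p,w)=L^*(w,p)=\sup_{x,v}\{x\cdot w+p\cdot v-L(x,v)\}.\tag{1.3}$$

We write $G$ for the bifunction with graph function $M$. By Fenchel's theorem [4, Theorem 12.2], $M$ is closed proper convex and its own dual Lagrangian is $L$.

Rockafellar calls $F$ *regular* if $L$ satisfies two further conditions at infinity, stated below as (3.1) and (3.2). His main theorem [8, Theorem 5] asserts that if $F$ is regular, then for every $\tau>0$ the bifunction $E_F^{(\tau)}$ is regular and has $E_G^{(\tau)}$ as its polar. The decisive step, the absence of a duality gap, is quoted in [8] from the long paper [6] on problems of Bolza. The later work of Rockafellar and Wolenski [9] on conjugate value functions builds on the same theory.

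Our aim is to prove the whole theorem from textbook facts. The argument needs no Hamiltonian, no compactness or semicontinuity theorem in a function space, no measurable selection theorem, and no discontinuous dual arcs. We do not reprove the results of [6] in their generality, nor Theorem 3 of [8], which gives duality up to an escape time under a weaker hypothesis.

The ingredients have antecedents. Perturbation of the state by a bounded measurable function comes from [5] and [6]. A Lipschitz vector field made out of recession directions occurs in [8, (3.29)]. The closest later argument is that of Pennanen and Perkkiö [2, proof of Theorem 3.1], who treat arcs of bounded variation and, following Rockafellar, bound a perturbed optimal value by means of an equation like our (2.3). Their argument also relies on conjugacy theorems for integral functionals. The principle that a continuity property of a convex functional forces countable additivity of its subgradients is familiar from integral functionals [7] and from risk measures [1, Chapter 4]. The last step in section 2 is an elementary case of the interchange of supremum and integral in [3].

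The shortening comes from one observation. The upper bound supplied by the vector field is finite for *all* bounded perturbations, and it is continuous under bounded convergence almost everywhere. Any algebraic subgradient of the optimal value is therefore a summable function, and a primitive of this function is the required dual arc. Section 2 carries this out, and section 3 deduces the theorem.

## 2. Duality.

By a *feedback* for $L$ we mean a Lipschitz mapping $f:\mathsf R^n\to\mathsf R^n$ such that $L(x,f(x))$ is a finite, continuous function of $x$. Here and below, "Lipschitz" means that one constant serves on the whole space.

**THEOREM 1.** *Suppose that the graph function $L$ of $F$ is closed proper convex and has a feedback. Then $E_F^{(\tau)\#}=E_G^{(\tau)}$ for every $\tau>0$, and the infimum defining $(E_G^{(\tau)}c)(d)$ is attained whenever it is finite.*

**PROOF.** Fix $\tau,c,d$, and put

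$$h=(E_F^{(\tau)\#}c)(d)=\sup_x\Big\{d\cdot x(\tau)-c\cdot x(0)-\int_0^\tau L(x,\dot x)\,dt\Big\},$$

where $x$ ranges over all arcs. By (1.3), any two arcs $x$ and $p$ satisfy

$$L(x,\dot x)+M(p,\dot p)\ge \frac{d}{dt}(x\cdot p)\quad\text{a.e.}$$

Integration gives $(E_G^{(\tau)}c)(d)\ge h$. It is therefore enough to assume $h<+\infty$ and find an arc $p$ with

$$p(0)=c,\qquad p(\tau)=d,\qquad \int_0^\tau M(p,\dot p)\,dt\le h.\tag{2.1}$$

*The perturbed problem.* Let $Y$ be the vector space of bounded measurable functions $y:[0,\tau]\to\mathsf R^n$. Say that $y_j\to0$ *boundedly* if the $y_j$ are uniformly bounded and tend to $0$ almost everywhere. Define

$$\varphi(y)=\inf_x\Big\{\int_0^\tau L(x+y,\dot x)\,dt+c\cdot x(0)-d\cdot x(\tau)\Big\},\qquad y\in Y.\tag{2.2}$$

The expression in braces is jointly convex in $(x,y)$, so $\varphi$ is convex. Also $\varphi(0)=-h$.

Let $f$ be a feedback with Lipschitz constant $k$, and write $l(u)=L(u,f(u))$. For each $y\in Y$, Picard iteration gives a unique arc $x_y$ satisfying

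$$\dot x_y=f(x_y+y)\quad\text{a.e.},\qquad x_y(0)=0.\tag{2.3}$$

Inserting this arc in (2.2), we get

$$\varphi(y)\le\Phi(y):=\int_0^\tau l(x_y+y)\,dt-d\cdot x_y(\tau)<+\infty.\tag{2.4}$$

Gronwall's inequality compares $x_y$ with the solution $x_0$ for $y=0$:

$$\max_t|x_y(t)-x_0(t)|\le ke^{k\tau}\int_0^\tau|y|\,dt.$$

Since $l$ is continuous, dominated convergence now shows that

$$\Phi(y_j)\to\Phi(0)\quad\text{whenever } y_j\to0\text{ boundedly}.\tag{2.5}$$

*A summable subgradient.* By (2.4) and the inequality $\varphi(y)+\varphi(-y)\ge2\varphi(0)>-\infty$, the convex function $\varphi$ is finite on $Y$. Its directional derivative at $0$ is thus a finite sublinear function, which by the Hahn–Banach theorem majorizes a linear functional $\Lambda$. Hence

$$\Lambda(y)\le\varphi(y)-\varphi(0)=\varphi(y)+h\quad\text{for all }y\in Y.\tag{2.6}$$

Suppose $y_j\to0$ boundedly. Applying (2.4)–(2.6) to $\lambda y_j$, we find

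$$\limsup_{j\to\infty}\lambda\Lambda(y_j)\le\Phi(0)+h\quad\text{for every }\lambda\in\mathsf R.$$

The right side is finite and independent of $\lambda$, so $\Lambda(y_j)\to0$.

In particular, for each coordinate vector $e_i$ the set function $A\mapsto\Lambda(1_Ae_i)$ is countably additive and vanishes on null sets. The Radon–Nikodym theorem provides a summable $w:[0,\tau]\to\mathsf R^n$ such that

$$\Lambda(y)=\int_0^\tau w\cdot y\,dt\tag{2.7}$$

for simple functions $y$. By uniform approximation and the continuity just proved, (2.7) holds for all $y\in Y$.

*The dual arc.* We show that $p(t)=c+\int_0^t w\,ds$ satisfies (2.1). Given $u,v\in Y$ and $b\in\mathsf R^n$, let $x$ be the arc with $\dot x=v$ and $x(\tau)=b$. For $y=u-x$, relations (2.2), (2.6) and (2.7) yield

$$\int_0^\tau \dot p\cdot(u-x)\,dt\le\int_0^\tau L(u,v)\,dt+c\cdot x(0)-d\cdot b+h.$$

Since $\int_0^\tau\dot p\cdot x\,dt=p(\tau)\cdot b-c\cdot x(0)-\int_0^\tau p\cdot v\,dt$, this becomes

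$$\int_0^\tau[u\cdot\dot p+p\cdot v-L(u,v)]\,dt+(d-p(\tau))\cdot b\le h.\tag{2.8}$$

Taking for $(u,v)$ a constant in $\operatorname{dom}L$ and varying $b$, we see that $p(\tau)=d$.

Finally, choose $(u_j,v_j)\in\operatorname{dom}L$ so that the points $(u_j,v_j,L(u_j,v_j))$, $j=1,2,\dots$, are dense in the graph of $L$ over $\operatorname{dom}L$. The summable functions

$$\alpha_j(t)=u_j\cdot\dot p(t)+p(t)\cdot v_j-L(u_j,v_j)$$

have supremum $M(p(t),\dot p(t))$ by (1.3). For fixed $m$, let $(u(t),v(t))=(u_j,v_j)$, where $j$ is the first index maximizing $\alpha_j(t)$ among $1,\dots,m$. Then $u$ and $v$ are measurable simple functions, and (2.8) reads

$$\int_0^\tau\max\{\alpha_1,\dots,\alpha_m\}\,dt\le h.$$

Monotone convergence as $m\to\infty$ gives (2.1), and Theorem 1 is proved.

## 3. Preservation of regularity.

Let $\hat L$ be the recession function of $L$, given for any $(x,v)\in\operatorname{dom}L$ by

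$$\hat L(y,z)=\lim_{\lambda\to+\infty}[L(x+\lambda y,v+\lambda z)-L(x,v)]/\lambda.$$

Put $K_1(L)=\operatorname{cl}\operatorname{dom}\hat L$. Let $K_2(L)$ be the recession cone of $C=\operatorname{cl}\operatorname{dom}L$, that is, the set of $(y,z)$ with $C+\lambda(y,z)\subset C$ for all $\lambda\ge0$. Both sets are closed convex cones. Following [8], we call $F$ a *regular convex bifunction* if $L$ is closed proper convex and

$$K_1(L)\text{ contains no point }(0,z)\text{ with }z\ne0,\tag{3.1}$$

$$\text{the projection }(y,z)\mapsto y\text{ maps }K_2(L)\text{ onto }\mathsf R^n.\tag{3.2}$$

The following lemma is finite-dimensional. Parts (a) and (c) are in substance contained in the proofs of Theorems 5 and 4 of [8]. All three parts are proved here.

**LEMMA.** *Let $L$ be closed proper convex, with dual Lagrangian $M$.*

(a) *If $L$ satisfies (3.2), then it has a feedback.*

(b) *If $\operatorname{dom}L$ contains the graph of a Lipschitz mapping $f:\mathsf R^n\to\mathsf R^n$, then $L$ satisfies (3.2).*

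(c) *$L$ satisfies (3.1) if and only if $M$ satisfies (3.2).*

**PROOF.** (a) Choose $z_i,z_i'$ with $(e_i,z_i)$ and $(-e_i,z_i')$ in $K_2(L)$. The mapping

$$s(y)=\sum_{i=1}^n\big[\max\{y_i,0\}\,z_i+\max\{-y_i,0\}\,z_i'\big]$$

is Lipschitz, and its graph lies in the convex cone $K_2(L)$. Fix $(\bar x,\bar v)$ in the relative interior $\operatorname{ri}\operatorname{dom}L$, and set $f(x)=\bar v+s(x-\bar x)$. Then $(x,f(x))$ is the midpoint of $(\bar x,\bar v)$ and

$$(\bar x,\bar v)+2\big(x-\bar x,\ s(x-\bar x)\big)\in\operatorname{cl}\operatorname{dom}L.$$

Hence it lies in $\operatorname{ri}\operatorname{dom}L$ [4, Theorem 6.1]. As $L$ is finite and continuous relative to this set [4, Theorem 10.1], $f$ is a feedback.

(b) The recession cone of a closed convex set $C$ contains every limit of points $\lambda_jc_j$ with $c_j\in C$ and $\lambda_j\downarrow0$ [4, Theorem 8.2]. For each $y$, the sequence $j^{-1}(jy,f(jy))$ is bounded. It therefore has a cluster point $(y,z)$, and this point belongs to $K_2(L)$.

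(c) The function $\hat L$ is the support function of $\operatorname{dom}L^*$ [4, Theorem 13.3]. Thus $\operatorname{cl}\operatorname{dom}M$ is the intersection of the half-spaces $\{(p,w)\mid y\cdot w+z\cdot p\le\hat L(y,z)\}$ over $(y,z)\in\operatorname{dom}\hat L$. Its recession cone is therefore

$$K_2(M)=\{(q,r)\mid y\cdot r+z\cdot q\le0\text{ for all }(y,z)\in K_1(L)\}.$$

Let $P$ be the image of $K_2(M)$ under $(q,r)\mapsto q$. A closed convex cone is the polar of its polar [4, Theorem 14.1], so $(0,z)\in K_1(L)$ exactly when $z\cdot q\le0$ for all $q\in P$. Condition (3.1) thus says that the convex cone $P$ lies in no closed half-space bounded by a hyperplane through the origin. This is equivalent to $P=\mathsf R^n$, and the lemma is proved.

We can now prove Rockafellar's theorem.

**THEOREM 2** [8, Theorem 5]. *If $F$ is a regular convex bifunction from $\mathsf R^n$ to $\mathsf R^n$ and $G$ is defined by (1.3), then for every $\tau>0$ the bifunction $E_F^{(\tau)}$ is regular convex and*

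$$E_F^{(\tau)\#}=E_G^{(\tau)}.\tag{3.3}$$

**PROOF.** By (c) of the lemma, $M$ as well as $L$ satisfies (3.2). By (a), there are feedbacks $f$ for $L$ and $g$ for $M$. Theorem 1, applied to $F$ and then to $G$, gives (3.3) together with

$$E_G^{(\tau)\#}=E_F^{(\tau)}.\tag{3.4}$$

Denote the graph functions of $E_F^{(\tau)}$ and $E_G^{(\tau)}$ by $L_\tau$ and $M_\tau$. Let $S(a)=x(\tau)$, where $\dot x=f(x)$ and $x(0)=a$. Let $T(d)=p(0)$, where $\dot p=g(p)$ and $p(\tau)=d$. The mappings $S$ and $T$ are defined on all of $\mathsf R^n$, and they are Lipschitz by Gronwall's inequality. Along these arcs $L(x,\dot x)$ and $M(p,\dot p)$ are finite and continuous in $t$, so

$$L_\tau(a,S(a))<+\infty\quad\text{and}\quad M_\tau(T(d),d)<+\infty\quad\text{for all }a,d.\tag{3.5}$$

By (3.4), $L_\tau$ is convex and lower semicontinuous. It is nowhere $-\infty$ by (3.4) and the second inequality in (3.5), and it is not identically $+\infty$ by the first. Thus the lemma applies to $L_\tau$. Since $\operatorname{dom}L_\tau$ contains the graph of $S$, part (b) shows that $L_\tau$ satisfies (3.2).

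By (3.3), the dual Lagrangian of $L_\tau$ is

$$(d,c)\mapsto L_\tau^*(c,d)=M_\tau(-c,d).$$

By (3.5), the effective domain of this function contains the graph of $-T$, so the function satisfies (3.2) by part (b). Part (c) then shows that $L_\tau$ satisfies (3.1). Hence $E_F^{(\tau)}$ is regular convex, and the theorem is proved.
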